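# An Order-Optimal Linear Rate for the Multiple-Sets Split Feasibility Problem under Linear Regularity and Linear Focusing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sub-gradient projection methods for a consistent multiple-sets split feasibility problem in real Hilbert spaces. We assume that the problem is linearly regular with constant $\kappa$ and that the half-spaces replacing its sets are linearly focusing with constant $\beta\in(0,1]$. Known estimates give $O(\kappa^2\beta^{-2}\ln(1/\epsilon))$ iterations for relative accuracy $\epsilon$. We give a Fejér monotone algorithm that needs $O((\kappa+(1-\beta^2)\kappa^2\beta^{-2})\ln(1/\epsilon))$ iterations. It uses a bound on the operator norm, but neither $\kappa$ nor $\beta$. In infinite dimensions, no deterministic first-order method has a better worst-case order, and the best coefficient of $\ln(1/\epsilon)$ is asymptotic to $2(1-\beta^2)\kappa^2\beta^{-2}$ as $(1-\beta^2)\kappa\to\infty$. If each level function is continuously differentiable and takes a negative value, the asymptotic iteration count is linear in $\kappa$.

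**Keywords:** multiple-sets split feasibility problem; sub-gradient projection; bounded linear regularity; linear focusing; lower bound

## 1. Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. Given closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Its standard solver is Byrne's CQ algorithm [2]:

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$

López et al. [3] replaced $\gamma$ by a dynamic step size of Polyak type.

The multiple-sets split feasibility problem (MSSFP) [4] is to find a point of

$$S:=\Big\{x\in C=\bigcap_{i=1}^tC_i:\ Ax\in Q=\bigcap_{j=1}^rQ_j\Big\}.\tag{1}$$

For level sets of convex functions, Censor et al. [5] replaced $C_i$ and $Q_j$ by half-spaces $C_{i,n}$ and $Q_{j,n}$ built from sub-gradients. This gives the simultaneous sub-gradient projection algorithm (SSPA):

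$$x_{n+1}=x_n-\gamma_n\Big[\sum_{i=1}^t\alpha_i(I-P_{C_{i,n}})x_n+\sum_{j=1}^r\omega_jA^*(I-P_{Q_{j,n}})Ax_n\Big].\tag{2}$$

The main theorem of Tian, Shi and Chen [6] asserts linear convergence of (2) under bounded linear regularity, together with an interior point condition and linear focusing for the sets $Q_j$. We also impose conditions on the $C_i$. Example 2 shows that the assertion of [6] fails without them.

Related linear rates were obtained by Bauschke and Borwein [7], Wang et al. [8], Bargetz et al. [9], Cegielski et al. [10] and Dey et al. [11]. To compare rates, write them as $\exp(-n/T)$, and let $\kappa$ and $\beta$ be the regularity and focusing constants of Section 2. The standard argument gives

$$d_S^2(x_{n+1})\le(1-\beta^2/\kappa^2)\,d_S^2(x_n),$$

that is, $T=2\kappa^2/\beta^2$. We know of no better bound for half-space methods in terms of these constants. With exact projections, a restarted fast gradient method gives $T=O(\kappa)$ [12].

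This paper determines what is possible for every $\beta$. Put

$$\Gamma:=\frac{(1-\beta^2)\kappa^2}{\beta^2}.$$

- Under linear regularity and linear focusing, an accelerated SSPA achieves $T=2\Gamma/(1-11\lambda)+2\lambda^{-6}\kappa/\beta$ for any chosen $\lambda\in(0,1/20]$ (Theorem 1). Each iteration uses the same evaluations as (2).
- If the level functions are continuously differentiable and each takes a negative value, focusing is automatic and the asymptotic rate has $T=O(\kappa)$ (Corollary 1). For (2), $T$ can be of order $\kappa^2$ even with affine functions (Example 1).
- For $\kappa\ge2$, the order $\kappa+\Gamma$ is optimal among deterministic first-order methods in infinite dimensions. The leading term $2\Gamma$ is exact as $(1-\beta^2)\kappa\to\infty$ (Theorem 2 and Corollary 2).

Several ingredients are borrowed. Momentum goes back to Nesterov [13], and a damped form like ours is used in accelerated stochastic gradient methods [14]. Moving one sequence toward a cut computed at another is a feature of Lan's level methods [15]. Restarting after an observed decrease is standard [16].

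Interpolation between slow and fast rates for inexact oracles is due to Devolder et al. [17]. Upper bounds of the same shape as ours are known for errors relative to the gradient [18], where they do not match the known lower bounds [19]. These results do not give ours: the error of a half-space projection is controlled by the residual, which can be $\kappa$ times larger than the gradient.

Our lower bounds use the resisting oracles of Nemirovski and Yudin [20]. One construction adapts the classical chain quadratic [13]. The other uses the epigraph of a sharp convex function. For minimizing such functions, minimax optimality of Polyak's step is due to Wang, as reported in [21].

Section 2 collects definitions and lemmas. Section 3 contains the algorithm, its rate and the lower bound. Section 4 gives two examples.

## 2. Preliminaries

For a nonempty closed convex set $E$, we write $P_E$ for the projection onto $E$ and $d_E$ for the distance to $E$. A sequence is *Fejér monotone* with respect to $E$ if its distance to each point of $E$ is nonincreasing.

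**Proposition 1** ([7])**.** *(i) $\langle x-P_Ex,\,x-z\rangle\ge d_E^2(x)$ for all $x$ and all $z\in E$.*

*(ii) If $\{x_n\}$ is Fejér monotone with respect to $E$ and $d_E(x_n)\to0$, then $x_n\to x^*\in E$ and $\|x_n-x^*\|\le2d_E(x_n)$.*

We assume that $S\ne\emptyset$ and that

$$C_i=\{x:c_i(x)\le0\},\qquad Q_j=\{y:q_j(y)\le0\},$$

where $c_i,q_j$ are continuous convex functions whose sub-differentials are bounded on bounded sets. The value $t=0$ is allowed and means $C=H_1$. Fix positive weights with

$$\sum_i\alpha_i+\|A\|^2\sum_j\omega_j\le1.$$

Choosing them is the only place where a bound on $\|A\|$ is needed.

Give $H:=H_1^t\times H_2^r$ the inner product with these weights, and set

$$Gx:=(x,\dots,x,Ax,\dots,Ax),\qquad D:=\prod_iC_i\times\prod_jQ_j.$$

Then $\|G\|\le1$ and $S=G^{-1}(D)$. The *residual*

$$g(x):=d_D(Gx)=\Big(\sum_i\alpha_id_{C_i}^2(x)+\sum_j\omega_jd_{Q_j}^2(Ax)\Big)^{1/2}$$

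satisfies $g\le d_S$.

**Definition 1.** *The MSSFP is linearly regular on $U\subseteq H_1$ with constant $\kappa\ge1$ if $d_S\le\kappa g$ on $U$.*

Recall that a finite family of sets is boundedly linearly regular if, on each bounded set, the distance to its intersection is at most a constant times the largest distance to a member. The interior point condition of [6] implies this for $\{Q_j\}$; see [7]. The next lemma connects Definition 1 with the regularity property used in [6,8].

**Lemma 1.** *Suppose that $\{C_i\}$ and $\{Q_j\}$ are boundedly linearly regular, and that on each bounded subset of $C$ we have $d_S(x)\le L\,d_Q(Ax)$ for some $L$. Then the MSSFP is linearly regular on every bounded set.*

**Proof.** If $x$ ranges over a bounded set, so does $P_Cx$. Hence

$$d_S(x)\le d_C(x)+d_S(P_Cx)\le d_C(x)+L\big(d_Q(Ax)+\|A\|d_C(x)\big).$$

Both $d_C(x)$ and $d_Q(Ax)$ are bounded by constant multiples of $g(x)$. □

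Let $E=\{c\le0\}$ be one of the sets $C_i,Q_j$. A point $y$ and a sub-gradient $\xi\in\partial c(y)$ determine

$$E(y):=\{x:c(y)+\langle\xi,x-y\rangle\le0\}\supseteq E.$$

The distance $d_{E(y)}(y)$ equals $c(y)/\|\xi\|$ if $c(y)>0$, and zero otherwise.

**Definition 2** (cf. [7])**.** *The set $E(y)$ is $\beta$-focusing if $d_{E(y)}(y)\ge\beta d_E(y)$.*

The following facts are known; see [7,10] for (i) and compare [22] for (ii).

**Lemma 2.** *Suppose that $c(z)<0$ for some $z$.*

*(i) On each bounded set, the sets $E(y)$ are $\beta$-focusing with a common $\beta>0$.*

*(ii) If $c$ is continuously differentiable, $y_n\to y^*\in E$ and $\beta\in(0,1)$, then $E(y_n)$ is $\beta$-focusing for all large $n$.*

**Proof.** (i) If $c(y)>0$, convexity along $[y,z]$ gives $d_E(y)\le\|y-z\|\,c(y)/|c(z)|$. The claim follows because sub-gradients are bounded on bounded sets.

(ii) If $c(y^*)<0$, both distances eventually vanish. Otherwise $c(y^*)=0$ and $\nabla c(y^*)\ne0$. When $c(y_n)>0$, move from $y_n$ in the direction $-\nabla c(y_n)$ by the distance $d_{E(y_n)}(y_n)/\beta$, which tends to zero. This lowers $c$ by $(1+o(1))c(y_n)/\beta$, so the new point lies in $E$ for large $n$. □

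## 3. Main Results

The algorithm builds its half-spaces at an auxiliary point $y_n$. Put $C_{i,n}:=C_i(y_n)$ and $Q_{j,n}:=Q_j(Ay_n)$, and let $D_n\supseteq D$ be their product. Define

$$a_n:=(I-P_{D_n})Gy_n,\qquad\rho_n:=\|a_n\|,$$

$$v_n:=G^*a_n=\sum_i\alpha_i(I-P_{C_{i,n}})y_n+\sum_j\omega_jA^*(I-P_{Q_{j,n}})Ay_n.$$

Thus $v_n$ is the direction in (2), evaluated at $y_n$. We have $\|v_n\|\le\rho_n\le g(y_n)$, and Proposition 1(i) gives

$$\langle a_n,Gy_n-z\rangle\ge\rho_n^2\quad\text{for all }z\in D.\tag{3}$$

A parameter $\theta_n$ controls both the step size and the momentum. While $\theta_n$ stays below about $1/(1-\beta^2)$, a step lowers $d_S^2$ by nearly $\theta_n\rho_n^2$ on average, instead of $\rho_n^2$. The algorithm tests for this gain and lowers the cap on $\theta_n$ when the test fails.

**Algorithm 1: Accelerated SSPA**

Choose $\lambda\in(0,1/20]$ and $x_0\in H_1$. Set $y_0=x_0$, $\theta_0=1$, $s=0$ and $\Theta=\varepsilon=+\infty$. At iteration $n$, compute

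$$e_n=y_n-x_n,\qquad \ell_n=\rho_n^2-\langle v_n,e_n\rangle,\qquad p_n=\big(\rho_n^2+\lambda^2\|e_n\|^2/\theta_n^2\big)^{1/2},$$

$$\gamma_n=\min\Big\{\theta_n,\frac{\max\{\ell_n,0\}}{\|v_n\|^2}\Big\},\qquad x_{n+1}=x_n-\gamma_nv_n,\qquad\Delta_n=2\gamma_n\ell_n-\gamma_n^2\|v_n\|^2,$$

with $\gamma_n=0$ if $v_n=0$. Add $\Delta_n-(1-4\lambda)\theta_np_n^2$ to $s$. Then use the first applicable rule.

- **(R1)** If $p_n\le(1-\lambda)\varepsilon$, set $\varepsilon=p_n$ and $\Theta=+\infty$, and restart.
- **(R2)** If $s<0$, set $\Theta=\max\{1,(1-\lambda)\theta_n\}$, and restart.
- **(R3)** Otherwise set

$$\theta_{n+1}=\min\{\theta_n+\lambda^3,\Theta\},\qquad y_{n+1}=y_n-\frac{\lambda e_n+(\gamma_n+\lambda\theta_n)v_n}{\theta_{n+1}}.$$

To *restart* means to set $y_{n+1}=x_{n+1}$, $\theta_{n+1}=1$ and $s=0$.

**Theorem 1.** *Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 1. Assume that:*

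*(a) the MSSFP is linearly regular with constant $\kappa$ on the closed ball with center $P_Sx_0$ and radius $3d_S(x_0)$;*

*(b) $\rho_n\ge\beta g(y_n)$ for all $n$, where $\beta\in(0,1]$. This holds if all $C_{i,n}$ and $Q_{j,n}$ are $\beta$-focusing.*

*Then $\{x_n\}$ is Fejér monotone with respect to $S$ and converges to some $x^*\in S$. For every $n\ge0$,*

$$\|x_n-x^*\|\le6\,d_S(x_0)\exp(-n/T),\qquad T:=\frac{2(1-\beta^2)\kappa^2}{(1-11\lambda)\beta^2}+\frac{2\kappa}{\lambda^6\beta}.\tag{4}$$

**Proof.** Write $d_n:=d_S(x_n)$ and $K:=\kappa/\beta\ge1$. A *run* is a maximal block of consecutive indices in which (R3) is used at every index except the last, if there is one. The value of $\Theta$ is fixed during a run and is called its *cap*. We denote by $n'$ the first index of the run containing $n$, so that $e_{n'}=0$ and $\theta_{n'}=1$.

Let $\theta_n^+$ and $y_n^+$ be the values that (R3) would produce with this cap, whether or not it is used. Put $e_n^+:=y_n^+-x_{n+1}$. Note that $\theta_n\le\theta_n^+\le\theta_n+\lambda^3$. In one-step computations we drop the index $n$.

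*Step 1. Fejér monotonicity.* For $z\in S$, (3) gives $\langle v_n,y_n-z\rangle\ge\rho_n^2$, and hence $\langle v_n,x_n-z\rangle\ge\ell_n$. In particular, $v_n=0$ implies $\rho_n=\ell_n=0$. By the choice of $\gamma_n$,

$$\Delta_n=\max_{0\le\gamma\le\theta_n}\big(2\gamma\ell_n-\gamma^2\|v_n\|^2\big)\ge0.\tag{5}$$

Expanding the square, we obtain

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\Delta_n,\qquad d_{n+1}^2\le d_n^2-\Delta_n.\tag{6}$$

*Step 2. The distance between the two sequences.* Put $\nu=\lambda/\theta^+$ and $\chi=(\theta^+-1)/(\theta^+-\lambda)\in[0,1]$. Then

$$e^+=(1-\nu)(e+\chi\gamma v)-\nu\theta v.$$

If $\gamma>0$, then $\langle e,v\rangle+\gamma\|v\|^2\le\rho^2$. In all cases, therefore, $\|e+\chi\gamma v\|^2\le\|e\|^2+2\theta\rho^2$. Convexity of the squared norm yields

$$\|e^+\|^2\le(1-\lambda/\theta^+)\|e\|^2+(2+\lambda)\theta\rho^2.$$

Sum over the run, using $\theta^+\le(1+\lambda^3)\theta$ and $(2+\lambda)(1+\lambda^3)\le3$:

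$$\|e_n^+\|^2+\lambda\sum_{i=n'}^n\frac{\|e_i\|^2}{\theta_i}\le3\sum_{i=n'}^n\theta_i\rho_i^2.\tag{7}$$

Consequently,

$$\sum_{i=n'}^n\theta_ip_i^2\le(1+3\lambda)\sum_{i=n'}^n\theta_i\rho_i^2.\tag{8}$$

If $n>n'$, then $s\ge0$ at index $n-1$. So (6) and (7) give $\|e_n\|^2\le3d_{n'}^2/(1-4\lambda)$. Thus, for every $n$,

$$\|e_n\|\le2d_{n'}\le2d_0.\tag{9}$$

Neither (a) nor (b) has been used so far. By (6) and (9), $y_n$ lies in the ball of (a). Hence $d_n\le K\rho_n+\|e_n\|$, and the Cauchy–Schwarz inequality gives

$$d_n^2\le(K^2+\theta_n^2/\lambda^2)\,p_n^2.\tag{10}$$

*Step 3. The average gain.* We claim that (R2) is not used at $n$ if

$$\Theta=1\quad\text{or}\quad(1-\beta^2)\theta_n\le1-\lambda^2,\tag{11}$$

where $\Theta$ is the cap of the run.

Let $\bar a_n:=(I-P_D)Gy_n$, so that $\|\bar a_n\|=g(y_n)\le\rho_n/\beta$. Along the run, define vectors $w\in H$, used only in the analysis, by $w_{n'}=0$ and

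$$w^+=(1-\lambda)w+\lambda(m\bar a-\theta Gv),\qquad m:=\theta-1+\frac{\theta^+-\theta}{\lambda}\ge0.$$

We first show by induction that

$$G(\theta y-x)-w\in(\theta-1)D.\tag{12}$$

At $n'$ this reads $0\in\{0\}$. The updates give

$$\theta^+y^+-(x-\gamma v)=(1-\lambda)(\theta y-x)+\lambda my-\lambda\theta v.$$

The next left-hand side of (12) is therefore

$$(1-\lambda)\big[G(\theta y-x)-w\big]+\lambda mP_DGy.$$

It belongs to $(\theta^+-1)D$, because $D$ is convex and $(1-\lambda)(\theta-1)+\lambda m=\theta^+-1$. This proves (12).

By (12), $w=Ge+(\theta-1)(Gy-z)$ for some $z\in D$. Hence (3) implies

$$\langle a,w\rangle\ge\langle v,e\rangle+(\theta-1)\rho^2=\theta\rho^2-\ell.\tag{13}$$

Put $u:=m\bar a-w$, so that $w^+=w+\lambda(u-\theta Gv)$. We have

$$2\langle w,u\rangle=m^2\|\bar a\|^2-\|w\|^2-\|u\|^2,\qquad\lambda\|u-\theta Gv\|^2\le\|u\|^2+\frac{\lambda}{1-\lambda}\theta^2\|v\|^2.$$

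Expanding $\|w^+\|^2$ and using these two relations gives

$$\frac{\|w^+\|^2-\|w\|^2}{\lambda}\le m^2\|\bar a\|^2-\|w\|^2-2\theta\langle G^*w,v\rangle+\frac{\lambda}{1-\lambda}\theta^2\|v\|^2.\tag{14}$$

Since $\|G^*\|\le1$,

$$\|\theta a-w\|^2\ge\|\theta v-G^*w\|^2\ge\theta^2\|v\|^2-2\theta\langle G^*w,v\rangle.$$

Expanding the left side and applying (13), we get

$$-\|w\|^2-2\theta\langle G^*w,v\rangle\le-\theta^2\rho^2+2\theta\ell-\theta^2\|v\|^2.$$

Insert this into (14), and write $k:=(1-2\lambda)/(1-\lambda)$:

$$\frac{\|w^+\|^2-\|w\|^2}{\lambda}\le m^2\|\bar a\|^2-\theta^2\rho^2+2\theta\ell-k\theta^2\|v\|^2.\tag{15}$$

Now assume (11). It then holds at all earlier indices of the run as well. If $\Theta=1$, then $m=0$ and $\theta=1$. Otherwise $m\le\theta-1+\lambda^2\le\beta^2\theta$. In both cases,

$$m^2\|\bar a\|^2\le(\theta-1+\lambda^2)\theta\rho^2.$$

Multiply (15) by $k$ and use (5) with $\gamma=k\theta$. This gives

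$$\Delta\ge k(1-\lambda^2)\theta\rho^2+\frac k\lambda\big(\|w^+\|^2-\|w\|^2\big).$$

Here $k(1-\lambda^2)=(1-2\lambda)(1+\lambda)\ge(1-4\lambda)(1+3\lambda)$. Summing, and using $w_{n'}=0$ and (8), we find

$$\sum_{i=n'}^n\Delta_i\ge(1-4\lambda)\sum_{i=n'}^n\theta_ip_i^2.$$

So $s\ge0$ at $n$, which proves the claim. It follows that every finite cap satisfies

$$(1-\beta^2)\Theta\ge(1-\lambda)(1-\lambda^2)\ge1-2\lambda.\tag{16}$$

*Step 4. The iterations between two uses of (R1).* Fix $N\ge1$ with $d_N>0$. Let $0=n_1<\dots<n_J$ be the indices below $N$ at which (R1) is used, and put $n_{J+1}:=N$. *Stage $j$* consists of the indices $n<N$ with $n_j<n\le n_{j+1}$. For $j\le J$, set

$$\varepsilon_j:=p_{n_j},\qquad\varphi_j:=d_{n_j}^2/\varepsilon_j^2.$$

By (10), $\varepsilon_j>0$.

Let $I_j$ be the set of indices of stage $j$ at which (R3) is used. They form an initial segment of each run. At each of them, $s\ge0$ and $p_n>(1-\lambda)\varepsilon_j$. By (6) and the inequality $(1-4\lambda)(1-\lambda)^2\ge1-6\lambda$,

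$$(1-6\lambda)\sum_{n\in I_j}\theta_n\le\varphi_j\big(1-d_{n_{j+1}}^2/d_{n_j}^2\big).\tag{17}$$

Rule (R3) raises $\theta^2$ by at most $\lambda^3(2+\lambda^3)\theta$, and $2+\lambda^3\le3(1-6\lambda)$. Hence, throughout stage $j$,

$$\theta_n\le\bar\theta_j:=(1+3\lambda^3\varphi_j)^{1/2}.$$

Now (10) gives $\varphi_1\le K^2+\lambda^{-2}$ and, for $j<J$,

$$\varphi_{j+1}\le K^2+\lambda^{-2}+3\lambda\varphi_j.\tag{18}$$

By induction,

$$\varphi_j\le M^2:=\frac{K^2+\lambda^{-2}}{1-3\lambda},\qquad\text{where }M\le\frac{1.1K}{\lambda}.$$

Call an index of stage $j$ *regular* if it lies in $I_j$ and $\theta_n$ equals the cap. Call it *exceptional* otherwise. By (16) and (17), the number of regular indices in the stage is at most

$$\frac{(1-\beta^2)\varphi_j}{(1-2\lambda)(1-6\lambda)}\big(1-d_{n_{j+1}}^2/d_{n_j}^2\big).\tag{19}$$

To count exceptional indices, number the runs of the stage $i=0,1,\dots$. By Step 3, a run with cap $1$ is the last of its stage. It contains at most one exceptional index.

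If run $i$ has cap greater than $1$, rule (R2) shows inductively that $\theta_n\le h:=(1-\lambda)^i\bar\theta_j$ on it. Below the cap, $\theta_n=1+(n-n')\lambda^3$. Including its final index, this run thus has at most $2+(h-1)\lambda^{-3}\le h\lambda^{-3}$ exceptional indices. Summing over $i$, the number of exceptional indices in the stage is at most

$$\lambda^{-4}\bar\theta_j+1.\tag{20}$$

*Step 5. Summation over the stages.* Put $\Lambda:=\ln(d_0/d_N)$. Since $1-u\le\ln(1/u)$ for $u>0$, (19) bounds the total number of regular indices by

$$\frac{2(1-\beta^2)(K^2+\lambda^{-2})}{1-11\lambda}\Lambda\le\Big(\frac{2(1-\beta^2)K^2}{1-11\lambda}+\frac5{\lambda^2}\Big)\Lambda.$$

Let $h_j:=\min\{M,d_0/\varepsilon_j\}$. Then $\varphi_j\le h_j^2$. Also $h_j\ge1$, because $\varepsilon_j\le\rho_0\le d_0$. By (20), the exceptional indices and the index $0$ together number at most $1.1\lambda^{-4}\sum_jh_j$.

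The numbers $d_0/\varepsilon_j$ grow by a factor of at least $1/(1-\lambda)$ at each stage. They do not exceed $M\exp\Lambda$, since $d_N\le d_{n_j}\le M\varepsilon_j$. Those not exceeding $M$ have sum at most $M/\lambda$, and at most $1+\Lambda/\lambda$ of them exceed $M$. Therefore

$$1.1\lambda^{-4}\sum_jh_j\le1.1\lambda^{-5}M(1+\lambda+\Lambda)\le1.3\lambda^{-6}K(1+\Lambda).$$

Adding the two counts gives $N\le T(1+\Lambda)$, that is,

$$d_N\le d_0\exp(1-N/T).$$

This also holds when $N=0$ or $d_N=0$. Proposition 1(ii) now yields (4). □

Since (R1) removes the cap, the algorithm benefits when the half-spaces become more accurate near the limit.

**Corollary 1.** *Assume (a). Suppose that each $c_i$ and each $q_j$ is continuously differentiable and takes a negative value somewhere. Then Algorithm 1 converges linearly to some $x^*\in S$, and*

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\exp\Big(-\frac{\lambda^5}{2\kappa}\Big).$$

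**Proof.** By (6) and (9), $\{y_n\}$ is bounded. Lemma 2(i) gives (b), so Theorem 1 applies. We may assume that no $x_n$ lies in $S$, since otherwise the sequence is eventually constant.

By (19) and (20), the stage lengths are bounded independently of $N$. Thus (R1) is used infinitely often and $n'\to\infty$. Then (9) gives $y_n\to x^*$.

Fix any $\beta\in(0,1)$. By Lemma 2(ii), the inequality in (b) holds with this $\beta$ for large $n$. Estimates (18)–(20) use (b) only within stage $j$, so they hold with this $\beta$ for large $j$. Letting $j\to\infty$ and then $\beta\to1$ in (18) gives $\limsup_j\varphi_j\le(1.1\kappa/\lambda)^2$. The same limits in (19) and (20) give

$$\limsup_j\,(n_{j+1}-n_j)\le\lambda^{-4}(1+4\lambda\kappa^2)^{1/2}+1<2\kappa\lambda^{-4}.$$

Finally, for $n\ge n_j$ we have $\|x_n-x^*\|\le2d_{n_j}=2\sqrt{\varphi_j}\,\varepsilon_j=O(\exp(-\lambda j))$. The claim follows. □

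We turn to the lower bound.

**Definition 3.** *The class $\mathcal P(\kappa,\beta)$ consists of the weighted problems (1), in arbitrary real Hilbert spaces, that are linearly regular on $H_1$ with constant $\kappa$ and whose sets $C_i(y)$, $Q_j(y)$ are $\beta$-focusing for all points and all sub-gradients.*

*A first-order method knows $A$, the weights, $\kappa$ and $\beta$. At step $n$ it obtains the value and one sub-gradient of each level function at one point of its choice, and then outputs $x_{n+1}$. Its choices are arbitrary deterministic functions of the information received.*

Algorithm 1 is such a method, and (4) holds throughout $\mathcal P(\kappa,\beta)$.

**Theorem 2.** *Let $\kappa>1$ and $\beta\in(0,1]$, and put*

$$\tau:=\frac{(1-\beta^2)(\kappa^2-1)}{\beta^2},\qquad T_-:=\max\Big\{\frac{\kappa-1}2,\ 2(\tau-1)\Big\}.$$

*For every deterministic first-order method started at $x_0=0\in H_1=\ell^2$, there are a problem in $\mathcal P(\kappa,\beta)$ and a choice of sub-gradients such that*

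$$d_S(x_n)\ge d_S(x_0)\exp(-n/T_-)>0\quad\text{for all }n\ge0.$$

**Proof.** Take $H_2=\ell^2\times\ell^2$, $Ax=(x,0)$, $t=0$, $r=1$ and $\omega_1=1$. We construct $q=q_1$ while the method runs. Let $(y_n,y_n')$ be its query at step $n$. Before answering, choose a unit vector $u_n$ orthogonal to

$$W_n:=\operatorname{span}\{x_0,\dots,x_n,\ y_0,\dots,y_n,\ u_0,\dots,u_{n-1}\}.$$

A repeated query receives its earlier answer. We treat the two terms of $T_-$ separately.

*The term $2(\tau-1)$.* We may assume $\tau>1$. Set

$$\mu=\tau^{-1/2},\qquad\sigma=\sqrt{1-\mu^2},\qquad\zeta=\frac{\sqrt{1-\beta^2}}{\beta},\qquad z_n=\mu\sum_{i<n}\sigma^iu_i.$$

Define

$$F_n(y):=\Big(\big(\langle u_n,y\rangle-\mu\sigma^n\big)^2+\mu^2\|P_{W_n}y-z_n\|^2\Big)^{1/2}.$$

This function is convex and $1$-Lipschitz, since $u_n\perp W_n$ and $\mu<1$. Fix a unit vector $f\in\ell^2$. Answer query $n$ with the value and a sub-gradient of

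$$q^{(n)}(y,y'):=\zeta\max_{i\le n}F_i(y)-\langle f,y'\rangle.$$

Let $z:=\lim z_n$. Then $P_{W_n}z=z_n$, $\|z-z_n\|=\sigma^n$ and $F_n(z)=0$. Put

$$F(y):=\sup\{\mu\|y-z\|,F_0(y),F_1(y),\dots\},\qquad q(y,y'):=\zeta F(y)-\langle f,y'\rangle.$$

The function $F$ is convex and $1$-Lipschitz, and it vanishes exactly at $z$. So $S=\{z\}$.

For $y\in W_i$,

$$F_i(y)^2=\mu^2\sigma^{2i}+\mu^2\|y-z_i\|^2=\mu^2\|y-z\|^2.$$

Since $y_n\in W_i$ for all $i\ge n$, the functions $q$ and $q^{(n)}$ agree at query $n$. As $q\ge q^{(n)}$ everywhere, all the answers are valid for $q$.

Next we check the two constants. Every sub-gradient of $q$ has norm at most $\sqrt{1+\zeta^2}=1/\beta$. Moving $y'$ along $f$ shows that $d_Q\le\max\{q,0\}$. Hence every $Q(\cdot)$ is $\beta$-focusing.

For $(y,y')\in Q$ we have $\|y'\|\ge\zeta\mu\|y-z\|=\|y-z\|/\sqrt{\kappa^2-1}$. Thus, for every $x$,

$$\|x-z\|\le\|x-y\|+\sqrt{\kappa^2-1}\,\|y'\|\le\kappa\,\|Ax-(y,y')\|.$$

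So $d_S\le\kappa g$, and the problem belongs to $\mathcal P(\kappa,\beta)$.

Finally, $x_n\in W_n$ gives $d_S(x_n)\ge\sigma^n=\sigma^nd_S(x_0)$, and $\ln(1/\sigma)\le1/(2(\tau-1))$.

*The term $(\kappa-1)/2$.* Now put $a=(1+1/\kappa)/2$, $b=(1-1/\kappa)/2$ and $\sigma=b/a$. At step $n$, also choose a unit vector $u_n'$ orthogonal to $y_0',\dots,y_n',u_0',\dots,u_{n-1}'$. Since $a+b=1$, the vectors

$$\nu_0=(\sqrt a\,u_0,\sqrt b\,u_0'),\qquad\nu_j=\big(au_j-bu_{j-1},\ \sqrt{ab}\,(u_j'+u_{j-1}')\big)\quad(j\ge1)$$

are orthonormal. Define

$$q(w):=\Big\|\sum_{j\ge0}\langle\nu_j,w\rangle\nu_j-\sqrt a\,\nu_0\Big\|.$$

Query $n$ is orthogonal to every $\nu_j$ with $j>n$. Hence the value and the gradient of $q$ there depend only on $\nu_0,\dots,\nu_n$, and can be returned at step $n$. If the value is zero, return the sub-gradient $0$. Since $q=d_Q$, every $Q(\cdot)$ is $1$-focusing.

Here $S=\{x:\langle u_j,x\rangle=\sigma^j\text{ for all }j\}$. Given $x$, put $h_j=\langle u_j,x\rangle-\sigma^j$, and let $R$ be the right shift on $\ell^2$. Then $d_S(x)=\|h\|$ and

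$$g(x)^2=ah_0^2+\sum_{j\ge1}(ah_j-bh_{j-1})^2\ge\|ah-bRh\|^2\ge(a-b)^2\|h\|^2=\frac{d_S^2(x)}{\kappa^2}.$$

So this problem also belongs to $\mathcal P(\kappa,\beta)$. Because $x_n\perp u_j$ for $j\ge n$,

$$d_S^2(x_n)\ge\sum_{j\ge n}\sigma^{2j}=\sigma^{2n}d_S^2(x_0).$$

The inequality $\ln(1/\sigma)\le2/(\kappa-1)$ finishes the proof. □

Let $T_*(\kappa,\beta)$ be the infimum of those $T'>0$ for which some deterministic first-order method guarantees $\limsup_nd_S(x_n)^{1/n}\le\exp(-1/T')$ throughout $\mathcal P(\kappa,\beta)$.

**Corollary 2.** *Let $\Gamma=(1-\beta^2)\kappa^2/\beta^2$. There is an absolute constant $c$ such that, for $\kappa\ge2$ and $\beta\in(0,1]$,*

$$\tfrac18(\kappa+\Gamma)\le T_*(\kappa,\beta)\le c\,(\kappa+\Gamma).$$

*Algorithm 1 with $\lambda=1/20$ achieves the upper bound. Moreover,*

$$\frac{T_*(\kappa,\beta)}{2\Gamma}\to1\quad\text{as }(1-\beta^2)\kappa\to\infty.$$

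**Proof.** Theorems 1 and 2 give $T_-\le T_*\le T$. The upper bound follows from $\kappa/\beta\le\kappa/\beta^2\le\kappa+\Gamma$.

For $\kappa\ge2$ we have $T_-\ge\kappa/4\ge1/2$ and $\frac32\Gamma\le2\tau\le T_-+2\le5T_-$. Hence $\kappa+\Gamma\le8T_-$.

If $(1-\beta^2)\kappa\to\infty$, then $\kappa\to\infty$, $\Gamma\to\infty$ and $\kappa/(\beta\Gamma)\to0$. So $T_-/(2\Gamma)\to1$ and $T/(2\Gamma)\to1/(1-11\lambda)$. Now let $\lambda\to0$. □

Thus the accelerated order $\kappa$ can be guaranteed on $\mathcal P(\kappa,\beta)$ exactly when $1-\beta^2=O(\beta^2/\kappa)$. In that range we determine the order of $T_*$, but not its leading constant. The factor $\lambda^{-6}$ in (4) is large and has not been optimized, so (4) improves on $2\kappa^2/\beta^2$ only for large $\kappa$. We make no claim about practical running times.

## 4. Examples

Both examples are worked out by hand.

**Example 1** (the quadratic dependence of (2) on $\kappa$)**.** Let $\kappa\ge2$, $\mu=1/\kappa$, $H_1=H_2=\mathbb R^2$, $A=I$, $t=0$, $\omega_1=\omega_2=1/2$ and

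$$q_{1,2}(\xi,\eta)=\mu\xi\pm\sqrt{1-\mu^2}\,\eta.$$

Here $\beta=1$. If $\xi\ge0$, then $g^2\ge\mu^2\xi^2+\frac12(1-\mu^2)\eta^2\ge\mu^2d_S^2$. If $\xi<0$, then $d_S=\max_jd_{Q_j}\le\sqrt2\,g$. So the problem is linearly regular with constant $\kappa$.

From $x_0=(1,0)$, with the step sizes $\gamma_n\in(0,1)$ of [6], iteration (2) gives

$$x_{n+1}=(1-\gamma_n/\kappa^2)\,x_n.$$

Now take the dynamic step $\gamma_n=\rho_n^2/\|v_n\|^2$, computed at $x_n$, and start at $(\sqrt{1-\mu^2},-\mu)$. Then (2) projects alternately onto the two boundary lines and converges to $0$ with $\|x_n\|=(1-2/\kappa^2)^n$.

In both cases $T$ is at least of order $\kappa^2$. For Algorithm 1, (4) gives $T=2\lambda^{-6}\kappa$.

**Example 2** (conditions on the $C_i$ cannot be omitted from [6])**.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $t=r=1$ and

$$A(\xi,\eta)=\xi+\eta,\qquad q(y)=|y|,\qquad c(\xi,\eta)=\int_0^{\max\{\eta,0\}}\exp(-1/u)\,du.$$

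The sets $C=\{\eta\le0\}$ and $Q=\{0\}$ are polyhedral, so the regularity property of [6] holds by Hoffman's error bound. The half-spaces for $Q$ are $1$-focusing, and the interior point condition is trivial for a single set.

Run (2) as in [6], with unit weights, $\gamma_n=1/4$ and $x_0=(-1,0)\in C$. Write $x_n=(\xi_n,\eta_n)$, $b_n=Ax_n$ and $\delta_n=d_{C_{1,n}}(x_n)$. For $\eta_n>0$ we have $\delta_n=c(x_n)\exp(1/\eta_n)\le\min\{\eta_n,\eta_n^2\}$. The iteration reads

$$b_{n+1}=b_n/2-\delta_n/4,\qquad\eta_{n+1}=\eta_n-(b_n+\delta_n)/4.$$

Hence $b_n<0$ for all $n$, $\eta_1=1/4$, and

$$\eta_{n+1}\ge\eta_n\big(1-\min\{1,\eta_n\}/4\big)>0\quad\text{for }n\ge1.$$

If $x_n$ converges to a solution, then $\eta_n\to0$, so $\liminf_n\eta_{n+1}/\eta_n\ge1$. The convergence is therefore not linear.
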